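# The Search Complexity of Unsupervised Speedup Learning in Reversible, Rapidly Mixing Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A speedup learner that is shown problems without solutions must find its macro-operators by search. We determine how much search it needs in serially decomposable domains whose operators are opaque and reversible and whose random walk mixes in polynomial time. Suppose that the $n$ features fall into layers of sizes $k_1,\dots,k_r$, that each feature is affected only by itself and earlier layers, and that each has $h$ values, where $n\le h\le n^{O(1)}$. Up to a factor $h$ and a constant power, the worst-case number of operator applications is $\min_t h^t\prod_a(1+k_a/t)$. In particular, it is polynomial if and only if $\prod_a(1+k_a)$ is. Our algorithm learns a macro-table for any problem distribution without being told the layers, and the lower bound holds for problem solvers of every kind. When $h$ and $r$ are constants, learning also takes polynomial time.

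## Introduction

Unsupervised speedup learning asks a program to become an efficient problem solver by practicing on unsolved problems. Tadepalli formalized this task and gave a learner for serially decomposable domains that uses polynomially many problems and polynomial space [Tadepalli 1992]. That learner finds each macro by exhaustive search, and it may backtrack through all $n!$ feature orderings. This leaves open how much search is really the price of doing without a teacher's solutions.

In this paper we answer that question for domains in which moves can be undone and a polynomially long random scramble gives a nearly uniform problem. Without the second assumption, two layers of features already force exponential search. We measure search by the number of operator applications. A feature may depend on all the earlier layers in an arbitrary way, so the learner cannot afford to model the operators.

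The answer is governed by the product
$$Z_t=\prod_{a=1}^r\Big(1+\frac{k_a}{t}\Big),$$
where $k_1,\dots,k_r$ are the layer sizes. We prove three things.

- For every integer $t\ge1$, a macro-table can be learned with search polynomial in $n$, $h^t$ and $Z_t$. Fewer than $n^2$ revisions of the feature ordering are needed (Theorem 5).
- For constant $h$ and $r$, the whole computation takes polynomial time (Theorem 7).
- For $n\le h\le n^{O(1)}$, no method improves on the best choice of $t$ by more than a polynomial (Theorems 10 and 11).

Thus $r\le n^{1/3}$ equal layers cost $n^{\Theta(r)}$, and a total ordering costs $2^{\Theta(\sqrt{n\log n})}$. Search is polynomial exactly when $Z_1$, the number of chains in the layered order, is polynomial.

## Previous Work

Korf introduced macro-tables and serial decomposability [Korf 1985]. Their learnability from solved problems is studied in [Tadepalli 1991]. Bylander shows that serial decomposability is hard to recognize [Bylander 1992]. Our learner never has to recognize it, since it revises its ordering only on meeting a counterexample. Training on scrambles is successful in practice [Agostinelli et al. 2019]. The dependence of planning complexity on causal graphs has been studied for explicitly described operators [Chen & Giménez 2010; Bäckström, Jonsson & Ordyniak 2018].

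Macro-tables are closely related to stabilizer chains of permutation groups [Sims 1970; Fiat et al. 1989]. Algorithms for these take time polynomial in the number of points permuted. Recent bounds on word length are stated in terms of the logarithm of the group's order [Eberhard et al. 2026]. In our domains both quantities can be exponential in $n$, even with two layers.

We borrow several techniques. Fixing one block of features at a time from a large batch comes from generalized birthday algorithms [Blum, Kalai & Wasserman 2003; Wagner 2002]. Our growing product sets resemble the cubes of [Babai & Szemerédi 1984]. Counting short cycles by waypoints is taken from [Fenner, Gurjar & Thierauf 2016]. The group $\mathrm{PGL}_2(p)$ is known to satisfy no short identities, even with constants [Gamburd et al. 2009; Bradford, Schneider & Thom 2023]. The main new step in our lower bound makes this fact effective against an adaptive searcher. We know of no earlier matching bounds on the search needed to learn macro-tables.

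## Search in the PAC Speedup Learning Framework

A *state* is a vector in $[h]^n$, where $h\ge2$, and there is one goal state $g$. A domain is *reversible* if every operator is a permutation of $[h]^n$ and has a known inverse among the operators. All our domains are reversible. A *word* is a sequence of operators, and $x\cdot w$ is the result of executing $w$ from $x$. The set $X$ of solvable states is the orbit of $g$.

As in [Tadepalli 1992], the learner calls PROBLEM to draw from an arbitrary distribution on $X$. With probability at least $1-\delta$, it must output a solver whose failure probability is at most $\epsilon$. Operators are *opaque*: they can be applied to any state but cannot be inspected. The *search* of a learner is the number of applications made in learning and in then solving one problem, including the execution of the solution.

**Definition 1** *A* scramble *consists of $\tau$ independent steps, each of which does nothing with probability $1/2$ and otherwise applies a uniformly random operator. A domain is* $\tau$-mixing *if, for all $x,y\in X$, a scramble carries $x$ to $y$ with probability between $\frac1{2|X|}$ and $\frac2{|X|}$.*

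The learner is given $\tau$. A small diameter is no substitute for mixing. Let $n-1$ bits be flipped freely, and let one more operator flip the last bit only when the others spell a random secret. The diameter is less than $2n$. Uniformly random problems reveal nothing about the secret, yet half of them require it. Hence $2^{\Omega(n)}$ search is needed for $\epsilon=\delta=1/4$.

A *macro-table* has an ordering of the features and at most one word for each feature and value. Korf's solver visits the features in order and executes the word stored for the current value. That word should leave the current feature and all earlier ones at their goal values.

## Layers and Conflicts

This section refines serial decomposability by allowing ties in the ordering.

**Definition 2** *A* layering *of a domain is an ordered partition of its features such that, under every operator, the new value of a feature depends only on its old value and the old values in earlier layers. The sequence $(k_1,\dots,k_r)$ of layer sizes is the* profile*, and $r$ is the* depth*.*

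Total decomposability is the profile $(n)$, and serial decomposability is $(1,\dots,1)$.

The learner holds an ordered partition $H$ as its *hypothesis*. It keeps a *log* of applications, and records $y\cdot o^{-1}=x$ whenever it records $x\cdot o=y$. A *conflict* is a pair of logged applications of one operator whose inputs agree on a feature $f$ and all earlier layers of $H$, but whose outputs differ on $f$. A set of features is *closed* if with each feature it contains all earlier layers of $H$.

**Lemma 3** *(a) If there is no conflict, two logged executions of a word from states that agree on a closed set end in states that agree on that set.*

*(b) From a conflict, $n$ further applications yield features $e,f$ such that $e$ is in an earlier layer than $f$ in every layering of the domain, but not in $H$.*

**Proof:** Part (a) follows by induction on the word. For (b), change one input into the other, one feature at a time, and apply the operator after each change. Changing some feature $e$ changes the output at $f$. Since the inputs differed at $e$, it is neither $f$ nor in an earlier layer of $H$. •

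We call $(e,f)$ an *arc*. The learner only chooses hypotheses that respect all arcs found so far. Every conflict therefore gives a new arc, and at most $n^2$ hypotheses are used.

## Batch Learning without Exhaustive Search

We first describe a procedure that either solves a given problem or finds a conflict. We then use it to fill a macro-table.

Fix an integer $t\ge1$. Group the consecutive layers of $H$ into *blocks* $B_1,\dots,B_\rho$, closing a block as soon as it has at least $t$ features. The final block may be smaller. The last layer of a block is its *tail*. The rest is its *head*, which has fewer than $t$ features. A state is *$j$-solved* if it agrees with $g$ on $B_1,\dots,B_j$.

Stage $j$ builds a deterministic routine $S_j$. Given a state, $S_j$ either fails or executes and returns a word that makes the state $j$-solved. The routine $S_0$ returns the empty word.

A *loop* at stage $j$ is a word $u$ whose logged execution from $g$ ends in a $(j-1)$-solved state. To *tabulate* $u$, execute it from every state that agrees with $g$ outside $B_j$ and gives all tail features one common value. There are at most $h^t$ such states.

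These executions define a map $\bar u$ on the values of $B_j$. The head of $\bar u(b)$ is read from the first execution that starts with the head of $b$. A tail feature $f$ is read from the execution that starts with that head and the common value $b(f)$. If there is no conflict, Lemma 3(a) gives the following.

> $(*)$ The map $\bar u$ is a permutation. Executing $u^{\pm1}$ from a $(j-1)$-solved state with block value $b$ gives a $(j-1)$-solved state with block value $\bar u^{\pm1}(b)$.

To see this, note that the earlier blocks form a closed set. This set stays closed when we add the head, and again when we add any one tail feature. Applying the lemma to $u$ gives the stated effect. Applying it to the reversed executions shows that $\bar u$ is injective and that $u^{-1}$ keeps a state $(j-1)$-solved.

A stage accepts loops in *phases*. Consider the words formed by taking at most one accepted loop from each phase, in order. Let $A'$ be the set of block values to which their tables carry $g(B_j)$. For $b\in A'$, let $v_b$ be the first such word, in a fixed order, that gives $b$. Define $A\subseteq A'$ in the same way, omitting the current phase.

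The routine $S_j$ runs $S_{j-1}$ and reads the block value $b$. If $b\in A'$, it executes $v_b^{-1}$ and checks that the result is $j$-solved. It fails if any of these steps does.

Table 1 gives the procedure. Its parameters are $\eta=4^{-\rho-2}$, $R=3nh^t/\eta$ and $N=\lceil\eta^{-1}\ln 4R\rceil$.

```
Procedure Attempt (Problem s, Hypothesis H)
For j := 1 thru ρ
  Open a first phase, with no loops;
  Repeat the following trial
    Draw b uniformly from A, and independently a scramble w;
    Run S(j-1) on g·w;
    If it returns a word v Then tabulate the loop u := wv;
    Run the current S(j) on y := g·v_b·w;
    If the log has a conflict Then return the conflict;
    If u was defined and |ū(A) - A'| ≥ η|A|
      Then accept u, and open a new phase if now |A'| ≥ h^t |A|
      Else erase this trial from the log;
  Until N trials in a row have been erased;
Draw a scramble w and run S(ρ) on s·w;
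If it returns a word v Then return wv Else return (Fail);
```

Table 1: Solving a Problem or Finding a Conflict

### Example: Eight Puzzle

Use one operator for each pair of adjacent cells. If the blank is in one of the two, the operator interchanges these two values in every feature, and otherwise it does nothing. This domain is reversible, with profile $(1,8)$.

With $t=1$ and the correct hypothesis, the first stage learns to bring the blank home. The loops of the second stage are round trips of the blank, and nine executions tabulate each one. If the hypothesis has only one layer, an operator may be seen to move a tile in one state and leave it in the same cell in another. This conflict yields an arc from the blank to that tile. •

Let $Y(H)=\prod_j(2+|B_j|/t)$.

**Lemma 4** *In a $\tau$-mixing domain, for any $H$ and any $s\in X$, Attempt returns a conflict or a solution with probability at least $1/2$. The solution has length at most $\tau Y(H)$. The search and space used are $(n\tau h^tY(H))^{O(1)}$.*

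**Proof:** Each new phase multiplies $|A|$ by at least $h^t$, so stage $j$ has at most $1+|B_j|/t$ phases. Each phase accepts at most $h^t/\eta$ loops. Call the period up to the next acceptance, or to the end of a stage, a *round*. There are at most $R$ rounds, each of at most $N$ trials.

Put $L_0=\tau$ and $L_j=(2+|B_j|/t)L_{j-1}$. By induction, a loop at stage $j$ has length at most $L_{j-1}$, and $S_j$ makes at most $L_j-\tau$ applications. This proves the length bound. A trial makes at most $(h^t+3)L_\rho$ applications, and $1/\eta\le16Y(H)^2$, which proves the search bound. The sets $A,A'$ need not be stored. They can be tested, counted and sampled by enumerating products of the stored tables, without applying any operator.

Call a trial *eventful* if it finds a conflict or accepts a loop. Since other trials are erased, the trials in a round are independent and have a common probability $q$ of being eventful. If $q>\eta$, the round ends its stage with probability at most $e^{-\eta N}$. So with probability at least $3/4$, no stage ends in a round with $q>\eta$.

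Suppose stage $j$ ends in a round with $q\le\eta$. Let $\epsilon_j$ be the fraction of $X$ on which $S_j$ fails, and consider a fresh trial with the data of that round. Suppose the trial has no conflict and $S_{j-1}$ succeeds on $g\cdot w$. By $(*)$, the state $g\cdot v_b$ is $(j-1)$-solved and has block value $b$. By Lemma 3(a), the states $y$ and $g\cdot w$ agree on the earlier blocks, and $S_{j-1}$ executes the same word on both. Hence it brings $y$ to the block value $\bar u(b)$. If this value is in $A'$, then $S_j$ succeeds on $y$, again by $(*)$.

So $S_j$ fails on $y$ only in one of three cases.

1. $S_{j-1}$ fails on $g\cdot w$. By mixing, this has probability at most $2\epsilon_{j-1}$.
2. The trial is eventful. This has probability at most $\eta$.
3. The map $\bar u$ is a permutation, $|\bar u(A)\setminus A'|<\eta|A|$, and $\bar u(b)\notin A'$. Since $\bar u$ is independent of $b$, this has probability at most $\eta$.

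By mixing, $S_j$ fails on $y$ with probability at least $\epsilon_j/2$. Therefore $\epsilon_j\le4\epsilon_{j-1}+4\eta$, and $\epsilon_\rho\le\frac43 4^\rho\eta=1/12$. The last step of Attempt then fails with probability at most $1/6$. The total probability of failure is at most $1/4+1/6$. •

This argument never assumes that $H$ is correct, so a dependency too rare to be noticed does no harm.

**Theorem 5** *For every integer $t\ge1$, a macro-table for a reversible $\tau$-mixing domain can be learned under any problem distribution, without knowledge of a layering. If the domain has a layering with profile $(k_1,\dots,k_r)$, the search and space are*
$$\big(n\,\tau\,h^t\,Z_t\,\epsilon^{-1}\log(2/\delta)\big)^{O(1)},$$
*and each macro has length at most $\tau Z_t\min(2^r,2Z_t)$.*

**Proof:** Among the hypotheses that respect the known arcs, choose one minimizing $Y(H)$, by enumeration. The true layering is always eligible. If it has $\rho$ blocks, then $\prod_j(1+|B_j|/t)\le Z_t$, and each factor but the last is at least 2. So $2^\rho\le\min(2^r,2Z_t)$, and the chosen hypothesis has $Y(H)\le Z_t\min(2^r,2Z_t)$.

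Order the columns of an empty table according to $H$. Draw problems and run Korf's solver on them, with the following rules.

- If the solver reaches an empty cell in a state $x$, repeat Attempt on $x$ until it returns a solution or a conflict. Store a solution in the cell, together with $x$.
- If a stored macro misses its subgoal from a state $x'$, compare this execution with the one from $x$. The two states agree on the columns up to the current one, which form a closed set. By Lemma 3(a) the executions contain a conflict.
- After any conflict, add its arc, choose a new hypothesis and erase the table.

After each change, go on to a new problem. At most $D=n^2(nh+1)$ tables occur. Stop when one of them solves $\lceil\epsilon^{-1}\ln(2D/\delta)\rceil$ problems in a row, as in [Angluin 1988]. The probability that a table of error above $\epsilon$ passes this test is at most $\delta/2$.

Each call of Attempt causes a change with probability at least $1/2$. A budget of $O(D+\log(2/\delta))$ calls is therefore exceeded with probability at most $\delta/2$, in which case we abort. Lemma 4 now gives the bounds. •

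## Learning in Polynomial Time

Theorem 5 bounds search and space, but enumerating products of tables can take exponential time. For constant $h$ this enumeration can be avoided.

We use standard polynomial-time algorithms for permutation groups [Seress 2003]. They test membership, compute kernels, and find an element carrying one tuple to another if there is one. The elements they return are built from the generators and their inverses by polynomially many multiplications. The next lemma combines them with familiar commutator and normal closure arguments (compare [Eberhard et al. 2026]).

**Lemma 6** *For each fixed $h$ there are a constant $c$ and a polynomial-time algorithm that, given $U\subseteq \mathrm{Sym}(h)^k$ and $\gamma\in\langle U\rangle$, writes $\gamma$ as a word of fewer than $(k+1)^c$ letters from $U^{\pm1}$.*

**Proof:** Let $G=\langle U\rangle$. For each nontrivial coordinate projection of $G$, choose a simple quotient $T_i$. Scan these in order. The kernel of the map to the quotients already kept has a normal image in $T_i$, and we keep $T_i$ if this image is nontrivial. We obtain a surjection $\phi:G\to\prod_{i\in I}T_i$. Its kernel $K$ maps trivially to every $T_i$, so each nontrivial coordinate projection shrinks by at least half in passing from $G$ to $K$.

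Every element of $\prod_IT_i$ can be written with $O(k^3)$ letters. Linear algebra matches the abelian coordinates with $O(k)$ letters. Now let $T_i$ be nonabelian. For each other $j\in I$, the group $G$ maps onto the bounded group $T_i\times T_j$, so we can find a word of bounded length that is nontrivial at $i$ and trivial at $j$.

Combine these words in a balanced tree of commutators. At each node, conjugate one argument by a bounded word so that the commutator stays nontrivial at $i$. This is possible because $T_i$ is nonabelian and simple. The result has length $O(k^2)$ and is nontrivial only at $i$. A bounded product of its conjugates by bounded words gives any element of $T_i$, so we can correct the nonabelian coordinates one at a time.

Let $\sigma(x)$ be the word so obtained for $\phi(x)$, taken to be empty when $\phi(x)=1$. Compute generators of $K$. Form the words $u\sigma(u)^{-1}$ for $u\in U^{\pm1}$, and $\sigma(x)\sigma(y)\sigma(xy)^{-1}$ for each multiplication $xy$ used in that computation. These words lie in $K$. Modulo their normal closure, every computed element $x$ equals $\sigma(x)$, by induction. Hence their normal closure is $K$.

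Adjoin conjugates by members of $U$ for as long as this enlarges the generated subgroup. This happens $O(k)$ times, so we obtain generators of $K$ of length $O(k^3)$. Now recursively express $\gamma\sigma(\gamma)^{-1}\in K$ in these generators. The recursion has depth at most $\log_2h!$. •

**Theorem 7** *Fix $h$ and $r$, and consider reversible domains with polynomial-time operators and an unknown layering of depth at most $r$.*

*(a) If the domain is $\tau$-mixing, a macro-table can be learned under any problem distribution in time polynomial in $n,\tau,1/\epsilon$ and $\log(1/\delta)$.*

*(b) Without mixing, a polynomial-time solver can be learned in such time if the problems are $g\cdot w$, where $w$ is drawn from a distribution on words of length at most $\tau$ that the learner can sample efficiently.*

*If the layering is given, both statements hold at any depth, in time polynomial also in $Z_1$.*

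**Proof:** Take $t=1$, so that blocks are layers and tables are elements of $\mathrm{Sym}(h)^{k}$. Modify Attempt by keeping $A=\{g(B_j)\}$ throughout. Let $A'$ be the orbit of this value under the accepted tables, and obtain $v_b$ from Lemma 6.

Each accepted loop enlarges the group of tables, so we can take $R=O(n)$. Property $(*)$ covers inverse letters, and the probability argument of Lemma 4 is unchanged. Lengths now satisfy $L_j\le(1+|B_j|)^cL_{j-1}$. The running time is thus polynomial in $n$, $\tau$ and the value of $Z_1$ for $H$.

If the layering is given, use it as $H$. Otherwise, place each feature according to the longest path of known arcs ending at it. This gives at most $r$ layers, so the value of $Z_1$ for $H$ is at most $(n+1)^r$. The table-filling procedure of Theorem 5 proves (a).

For (b), draw $w$ from the given distribution in each trial, and measure $\epsilon_j$ under the problem distribution. Now $y=g\cdot w$, and the third case in Lemma 4 cannot occur. Hence $\epsilon_j\le\epsilon_{j-1}+\eta$. Take $\eta=\epsilon/n$ and $N=\lceil\eta^{-1}\ln(n^2R/\delta)\rceil$, revise $H$ and restart after each conflict, and output $S_\rho$. •

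## A Matching Lower Bound

We now show that the growth of solution length from layer to layer cannot be avoided. Throughout this section $h$ is at least a sufficiently large absolute constant $h_0$.

Choose a prime $p$ between $h^{1/3}/2$ and $h^{1/3}$. Identify $\Gamma=\mathrm{PGL}_2(p)$, which has $p^3-p$ elements, with a subset of $[h]$. We need a probabilistic form of the known fact that $\Gamma$ has no short identities with constants.

**Lemma 8** *Let $w(x)=x^{e_1}c_1\cdots x^{e_d}c_d$, where $d\ge1$, $e_i=\pm1$ and $c_i\in\Gamma$. Suppose $c_i\ne1$ whenever $i<d$ and $e_i\ne e_{i+1}$. For uniform $x\in\Gamma$, the probability that $w(x)=1$ is at most $2d/p$.*

**Proof:** Lift the constants to matrices and replace $x^{-1}$ by the adjugate of $x$. The entries of $w$ become polynomials of degree at most $d$ in the entries of $x$.

Substitute $x=uv^T$, where $u,v$ are column vectors of indeterminates, and write $u^*=(u_2,-u_1)^T$. The adjugate is $v^*u^{*T}$. So $w$ becomes a nonzero column times a nonzero row times scalars of the forms
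$$v^Tc_iu,\qquad u^{*T}c_iv^*,\qquad v^Tc_iv^*,\qquad u^{*T}c_iu .$$
The first two are nonzero polynomials. The last two occur only where the exponent changes sign, and they vanish identically only if $c_i$ is a scalar matrix.

Hence $w$ has rank one under this substitution, and one of $w_{12}$, $w_{21}$, $w_{11}-w_{22}$ is a nonzero polynomial. It vanishes on at most a fraction $d/p$ of all matrices [Schwartz 1980], and more than half of all matrices are invertible. •

**The domain.** Fix a profile. We define random operators $o_0,\dots,o_m$ and graphs $X_0,\dots,X_r$ together. The vertices of $X_a$ are the $\Gamma$-valued assignments to the first $a$ layers. For each vertex $y$ and each $i$, there is an edge $(y,i)$ from $y$ to $y\cdot o_i$. Every edge of $X_{a-1}$ receives an independent uniform *label* $\gamma(y,i)\in\Gamma^{k_a}$, and on $X_a$ we set
$$(y,x)\cdot o_i=(y\cdot o_i,\;x\,\gamma(y,i)).$$

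A feature is left unchanged if its value, or a value in an earlier layer, lies outside $\Gamma$. An application at such a state can be simulated by one in $\Gamma^n$, so we assume all applications are in $\Gamma^n$.

The goal is the identity vector. The domain's operators are $o_1,\dots,o_m$ and their inverses. The test problem is $s=g\cdot o_0$, which is uniform on $\Gamma^n$ and independent of the domain.

Fix the coins of an algorithm that makes at most $h^t$ applications. Counting $g\cdot o_0$ as the first, it sees at most $Q=h^t+1$ edges of $X_r$. Let $G_a$ be the projection of these edges to $X_a$.

Reveal the labels application by application, within an application layer by layer, and within a layer coordinate by coordinate. When an edge first appears in $G_{a-1}$, both its ends are determined by what has been revealed, while its label is still uniform.

A walk may traverse edges in either direction. It is *reduced* if it never immediately retraces an edge, and a closed walk is *cyclically reduced* if this also holds across its starting point. The *girth* of a graph is the least length of a nonempty reduced closed walk. Projection preserves reduced walks, so the girth of $G_a$ does not decrease with $a$.

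**Lemma 9** *There is an absolute constant $C$ with the following property. Let $\ell\ge1$ and $\alpha$ be integers with $2\le\alpha\le h^{1/12}$ and $C\alpha t\le k_a$. The probability that $G_{a-1}$ has girth at least $\ell$ while $G_a$ has girth less than $\alpha\ell$ is at most $h^{-2t}$.*

**Proof:** Suppose the event occurs. A shortest cycle of $G_a$ projects to a cyclically reduced closed walk $W$ in $G_{a-1}$ of length less than $\alpha\ell$. The product of the labels along $W$ is trivial in all $k_a$ coordinates. The algorithm may have chosen parts of $W$ after seeing the labels on other parts. We therefore trace each trivial coordinate to a label that was still random when it mattered.

*A tree of walks.* The root is $W$. For a node $V$, let $e$ be the edge of $V$ that appeared last, and write $V$ cyclically as
$$e^{\pm1}C_1\,e^{\pm1}C_2\cdots e^{\pm1}C_d,$$
where the $C_i$ avoid $e$. Each $C_i$ that lies between opposite traversals of $e$ is a nonempty reduced closed walk. The cyclic reductions of these walks are the children of $V$.

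The number of sign changes around a cycle is even, so a node has no children or at least two. The children occupy disjoint parts of their parent, and every node has length at least $\ell$. Hence there are fewer than $\alpha$ leaves and fewer than $2\alpha$ nodes. Traversals of an edge in the same direction are at least $\ell$ steps apart, so also $d<2\alpha$.

Call a coordinate *lucky* at $V$ if the label product of $V$ is trivial there and the product of each child is not. By descending from the root, we see that every coordinate is lucky at some node.

*Describing the tree.* Cut $W$ at both ends of each non-root node. Make at most $2\alpha$ further cuts, so that every piece has length at most $\lceil\ell/2\rceil$. There are at most $6\alpha$ pieces, and every node is a cyclic sequence of whole pieces.

Name a piece by its first and last directed edges, with a flag if it is a single edge. Name an edge by the index of the application at which it first appeared. The interior of a piece is shorter than $\ell/2$. By the girth assumption, it is the only reduced path that short between its ends.

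Describe each non-root node by its parent and its first and last pieces. Since $\alpha\le h$ and $Q\le h^{2t}$, the number of possible descriptions is at most $h^{C_0\alpha t}$, for an absolute constant $C_0\ge1$.

Given any description, we can try to decode it while the algorithm runs. We decode a node at the first moment when all its named edges have appeared and the interior of each of its pieces can be filled by a path shorter than $\ell/2$. We use shortest paths and break ties by a fixed rule. For the true description, uniqueness shows that this yields $V$. It does so exactly when the last edge $e$ of $V$ appears, before the label of $e$ is revealed.

*The union bound.* Fix a description and an assignment of the coordinates to its nodes. Let $E_f$ be the event that all of the following hold for the node assigned to $f$.

1. It is decoded on the appearance of a new edge $e$, as a closed walk that traverses $e$ between $1$ and $2\alpha$ times.
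2. Each segment between consecutive opposite traversals of $e$ has a nontrivial product at $f$.
3. The whole product is trivial at $f$.

The first two conditions are decided before coordinate $f$ of the label of $e$ is revealed. Given them and the past, the third has probability at most $4\alpha/p$, by Lemma 8. Each $E_f$ has only one such opportunity, and different coordinates use different revelations. By successive conditioning in the order of these revelations, all the $E_f$ occur with probability at most $(4\alpha/p)^{k_a}$.

For the true description, with each coordinate assigned to a node where it is lucky, all the $E_f$ do occur. There are at most $(2\alpha)^{k_a}$ assignments, and $8\alpha^2/p\le16h^{-1/6}\le h^{-1/7}$. Taking $C=14C_0$, the total probability is at most
$$h^{C_0\alpha t}\,(8\alpha^2/p)^{k_a}\le h^{C_0\alpha t-k_a/7}\le h^{-2t}.\quad\bullet$$

**Theorem 10** *For every profile and every $h\ge h_0$, there is a distribution on reversible domains with that profile, with $O(n\log h)$ operators, that are $\tau$-mixing for all $\tau\ge\tau_0=O(n\log h)$. It has the following property for every integer $t\ge1$. Put*
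$$\alpha_a=\max\Big\{1,\ \min\Big(\Big\lfloor \frac{k_a}{Ct}\Big\rfloor,\ \lfloor h^{1/12}\rfloor\Big)\Big\}.$$
*Let a learner with search at most $h^t$ be told the layering, and be trained and tested on uniform problems. With probability at least $9/10$, its solver finds no solution to the test problem shorter than $\prod_a\alpha_a-1$.*

**Proof:** Use the domain above. The learner can generate uniform elements of $\Gamma^n$ itself, so we may ignore the training problems.

The graph $G_0$ has girth at least 1. Apply Lemma 9 in turn to the layers with $\alpha_a\ge2$. Only the first $1+\log_2Q$ of them matter, since a graph with at most $Q$ edges and girth above $Q$ is a forest. So $G_r$ has girth at least $\prod_a\alpha_a$, except with probability $(1+\log_2Q)h^{-2t}\le1/20$. An executed solution, once reduced and joined to the edge from $g$ to $s$, is a nonempty reduced closed walk in $G_r$. This gives the length bound.

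For mixing we follow [Alon & Roichman 1994]. Let $P_i$ be the permutation matrix of $o_i$ on $\Gamma^n$. Its expectation is the matrix $J$ with all entries $|\Gamma|^{-n}$. The matrices $(P_i+P_i^T)/2-J$ are independent and symmetric, with mean zero and norm at most 1. By the matrix Hoeffding inequality [Tropp 2012], the average of $m$ such matrices has norm above $1/2$ with probability at most $2|\Gamma|^ne^{-m/32}$. This is at most $1/100$ for a suitable $m=O(n\log h)$.

Condition on the norm being at most $1/2$. Then $X=\Gamma^n$, and every $\tau$-step transition probability is within $(3/4)^\tau$ of $1/|X|$. The conditioning leaves the exceptional probability below $1/10$. •

We can now state the main result. Fix a profile, and let $h$ and $\tau$ be polynomially bounded in $n$, with $h\ge\max(n,h_0)$ and $\tau\ge\tau_0$. Let $Q^*$ be the least worst-case search of a learner for the reversible $\tau$-mixing domains with this profile, at $\epsilon=\delta=1/4$.

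**Theorem 11** *Under these assumptions, whether or not the layering is given,*
$$hQ^*=\Big(\min_{t\ge1}h^tZ_t\Big)^{\Theta(1)}.$$
*For a family of profiles, $Q^*$ is polynomial in $n$ if and only if $\prod_a(1+k_a)$ is.*

**Proof:** The upper bound is Theorem 5. For the lower bound, let $t=\max(1,\lceil\log_hQ^*\rceil)$, so that $Q^*\le h^t\le hQ^*$.

Merge consecutive layers into groups, closing a group as soon as it has at least $2Ct$ features. A domain layered by the groups is also layered by the original layers. Apply Theorem 10 to the groups. A learner succeeds with probability at least $9/16$ and must execute its solution, so $Q^*+1\ge\prod\alpha$.

Consider a group of $xCt$ features, where $x\ge2$. Its factor $\alpha$ is at least 2. Since $x\le h$, it is also at least $\lfloor x^{1/12}\rfloor$, and so $\alpha\ge x^{1/24}$. The layers of the group before its last have fewer than $2Ct$ features in all. The group therefore contributes at most $e^{2C}(1+Cx)=x^{O(1)}$ to $Z_t$. A final incomplete group contributes at most $e^{2C}$. Hence $Z_t\le(Q^*+1)^{O(1)}$, which proves the lower bound.

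If $Z_1$ is polynomial, take $t=1$. Conversely, suppose $h^tZ_t\le n^b$ for some $t$. Then $t\le b$, and Bernoulli's inequality gives $Z_1\le Z_t^{\,t}\le n^{b^2}$. •

For $r\le n^{1/3}$ equal layers, either $t\ge r$ and $h^t\ge n^r$, or $t<r$ and $Z_t\ge n^{r/3}$. So the minimum is $n^{\Theta(r)}$. For a total ordering, minimizing $t\ln h+n\ln(1+1/t)$ gives $2^{\Theta(\sqrt{n\log n})}$.

## Discussion

Our bounds also say how much speed a given amount of practice buys. Take a fixed number $r$ of equal layers, with $h=n^{12}$ and $\tau=\tau_0$, and let $0<\beta<1$. With search $h^{\Theta(n^\beta)}$, Theorem 5 gives a macro-table whose solutions have length $O(n^{r(1-\beta)+2}\log n)$. By Theorem 10, any solver obtained with that much search needs length $\Omega(n^{r(1-\beta)})$ in the worst case, although the diameter is only $O(n\log n)$. So the exponent of solution length falls linearly with $\beta$, and a polynomial-size macro-table attains it up to an additive constant independent of $r$.

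Several questions remain open. For growing $h$ we bound search and space, but not internal computation. For constant $h\ge h_0$, our lower bound grows by a constant factor per layer and our upper bound by a polynomial factor, so we do not know whether logarithmic depth is tractable in general. The lower bound uses random opaque operators and does not apply to a learner that can read a short program for them. When the dependencies form a partial order that is not layered, Theorem 5 competes with its best layering, but we have no matching lower bound. Irreversible operators are not covered.

## Conclusions

We characterized, up to a polynomial, the search needed for unsupervised speedup learning in reversible, rapidly mixing, layered domains whose features have between $n$ and polynomially many values. Polynomial search suffices exactly when the layered order has polynomially many chains. A learner that practices on batches of scrambles and repairs its ordering from conflicts attains the bound. When the depth and the number of feature values are constants, it runs in polynomial time.
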